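\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\w}{\mathtt{w}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\nleqct}{\nleq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\infct}{<_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\Kne}{K_{\neq}}
\newcommand{\Kj}{K^{\emptyset'}}
\newcommand{\Kcard}{K_{\mathit{card}}}
\newcommand{\Kindex}{K_{\mathit{index}}}

\begin{document}
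\title{Kolmogorov Complexity and Church Iterators\\
on Classes of Functions and Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff showed that representing $n$ by the Church iterator $f\mapsto f^n$ gives the usual Kolmogorov complexity $K$, whereas cardinals and indexes give a strict hierarchy below $K$. We study how far this collapse extends when the iterator need only be correct on a uniformly r.e.\ class of functions or relations that tells all integers apart.

For classes of finite relations given by their tables we obtain a complete classification. The complexity is $K$, $\Kmax$, $\Kmin$, or a member of a family $K_L$ indexed by the r.e.\ divisor-closed sets of prime powers. The $K_L$ lie strictly inside the first gap of the hierarchy, and $K_L\leq K_M+O(1)$ if and only if $L\setminus M$ is finite.

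For classes of partial functions the complexity is at least $K-(1+o(1))\mu$, where $\mu$ is the inverse busy beaver function. For classes of r.e.\ relations the same bound holds with $K$ and $\mu$ relativized to the halting problem. In both bounds the coefficient $1$ is optimal. Finally, recursive graphs go below every $\emptyset'$-recursive upper bound of $\Kj$, but no class gives a complexity bounded by $\Kj+O(1)$.
\end{abstract}

\section{Introduction}

\begin{notation}
{\bf 1.} For $f,g:\N\to\N$, we write $f\leqct g$ if $f-g$ is bounded above, $f\eqct g$ if it is bounded, and $f\infct g$ if it is bounded above but not below. We write $\log x$ for $\log_2(x+2)$.

\noindent{\bf 2.} $K$ is plain Kolmogorov complexity on $\N$. We let
$$\mu(n)=\min\{K(m):m\geq n\},\qquad \mu'(n)=\min\{\Kj(m):m\geq n\}.$$
{\bf 3.} A relation is a subset $\rho$ of $\N^2$, and functions are identified with their graphs. The power $\rho^n$ is the set of pairs joined by a walk of length $n$. In particular, $\rho^0$ is the identity on $\N$.
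\end{notation}

The function $\mu$ tends to infinity more slowly than any unbounded nondecreasing recursive function (Kolmogorov, cf.\ \cite{ZL}).

\subsection{Church iterators and their arguments}

Ferbus-Zanda \& Grigorieff \cite{FG} attached Kolmogorov complexities to several set theoretical representations of integers: Church iterators \cite{Church}, cardinals of r.e.\ sets, indexes of r.e.\ equivalence relations, and differences ($\Delta$) of these. On $\N$, their Theorems 1.4 and 1.5 give
\begin{equation}\label{eq:FG}
K_{\mathit{Church}}\supct\Kcard\supct K_{\Delta\mathit{card}}
\supct\Kindex\supct K_{\Delta\mathit{index}},
\end{equation}
the five levels being, up to constants, $K$, $\Kmax$, $\Kj$, $\Kmax^{\emptyset'}$ and $K^{\emptyset''}$. Here $\Kmax(n)$ is the least length of a program approximating $n$ from below. Its dual $\Kmin(n)$ uses approximations from above.

Thus Church's representation collapses to the usual one. The reason is that $n$ can be read off by applying its iterator to the successor function. We ask what happens when the iterator has other arguments, for instance permutations of finite sets, or graphs.

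An {\em r.e.\ class} is a uniformly r.e.\ sequence $\C$ of relations. It is {\em tabulated} if its members are finite and their complete tables form a recursive sequence. It is {\em separating} if, whenever $m\neq n$, some $\rho\in\C$ has $\rho^m\neq\rho^n$. Separation is just what is needed for iterators on $\C$ to represent integers. Let $K_\C(n)$ be the least length of a program for an operator which maps every $\rho\in\C$ to $\rho^n$ (cf.\ Def.\ref{def:KC}). If $\C$ consists of one relation $\rho$, we write $K_\rho$.

One new family of complexities appears. A {\em spectrum} is an r.e.\ set $L$ of prime powers $>1$, possibly empty, which is closed under divisors $>1$. Let $K_L(n)$ be the least length of a program which enumerates the integers other than $n$, together with the residues of $n$ modulo the elements of $L$.

\begin{theorem}[Main result]\label{thm:A}\mbox{}\\
{\bf 1.} Up to constants, the complexities of separating tabulated classes are exactly $K$, $\Kmax$, $\Kmin$ and the $K_L$, where $L$ is a spectrum.

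\noindent{\bf 2.} For spectra $L,M$, we have $K_L\leqct K_M$ if and only if $L\setminus M$ is finite.

\noindent{\bf 3.} For every spectrum $L$, we have $\Kmax\infct K_L\infct K$, and $K_L$ is incomparable with $\Kmin$.
\end{theorem}

Simple classes give the different cases:
\begin{center}
\begin{tabular}{l|l}
arguments of the iterator&complexity\\ \hline
successor functions of finite intervals&$K$\\
cycles with lengths in an infinite spectrum $L$&$K_L$\\
finite undirected paths with loops&$\Kmax\eqct\Kcard$\\
finite strict linear orders&$\Kmin$
\end{tabular}
\end{center}
The last line gives a set theoretical meaning to $\Kmin$, which was set aside in \cite[\S6.1]{FG} for lack of one. Point 2 places a copy of the lattice of r.e.\ sets modulo finite sets in the first gap of (\ref{eq:FG}). So the degree of abstraction measured in \cite{FG} is not linearly ordered, even for iterators of finite permutations. Moreover, when $K_L\leqct K_M$ fails, no total $\emptyset'$-recursive function of $K_M$ bounds $K_L$. The exact worst case is given in Cor.\ref{cor:order}.

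\subsection{How low Church iterators can go}

For functions, the collapse can fail only by a very small amount, and we find that amount.

\begin{theorem}\label{thm:B}
Let $\C$ be a separating r.e.\ class of partial functions.

\noindent{\bf 1.} $\Kcard\infct K_\C\leqct K$ and $K_\C(n)\geq K(n)-(1+o(1))\mu(n)$. For some classes of finite permutations, $\limsup\,(K-K_\C)/\mu=1$.

\noindent{\bf 2.} Suppose the functions in $\C$ are total. If there is $b$ such that $f^b(x)$ is a periodic point of $f$ for all $f\in\C$ and all $x$, then $K_\C\eqct K_L\infct K$ for some infinite spectrum $L$. Otherwise $K_\C\eqct K$.
\end{theorem}

For relations, the limit lies one jump further down. It persists for the complexity $K_{\Delta\C}$, in which one program describes two iterators whose exponents differ by $n$.

\begin{theorem}\label{thm:C}
{\bf 1.} For every separating r.e.\ class $\C$ of relations,
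$$\Kindex\infct K_{\Delta\C}\leqct K_\C,\qquad K_\C\nleqct\Kj,$$
$$K_{\Delta\C}(n)\geq\Kj(n)-(1+o(1))\mu'(n).$$
{\bf 2.} There is a separating recursive relation $\rho$, with finite connected components, such that $\limsup\,(\Kj-K_\rho)/\mu'=1$.
\end{theorem}

Hence exactly the first two levels of (\ref{eq:FG}) have the form $K_\C$. Nevertheless, iterating one recursive relation describes infinitely many integers more briefly than the halting oracle does, with unbounded savings. The next theorem says how closely the third level can be approached from above. By a {\em graph} we mean a reflexive symmetric relation on $\N$.

\begin{theorem}\label{thm:D}
For $g:\N\to\N$, the following conditions are equivalent.
\begin{enumerate}
\item[i.] $K_\rho\leqct g$ for some separating recursive graph $\rho$ with finite connected components.
\item[ii.] $\Kj\leqct K_\C\leqct g$ for some separating r.e.\ class $\C$.
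\item[iii.] $\Kj\leqct\kappa\leqct g$ for some total $\emptyset'$-recursive function $\kappa$.
\end{enumerate}
\end{theorem}

In particular, recursive graphs give an infinite descending chain in the second gap of (\ref{eq:FG}), cf.\ Cor.\ref{cor:chain}.

\subsection{Earlier work}

The closest results are those of \cite[\S10]{FG}, where the collapse is obtained for iterators of all partial functions, of all partial recursive functions, and of injective functions. The preliminary version \cite{FG02}, 2002, gives a sufficient condition for collapse. We know of no earlier study of the dependence on the class of arguments.

The complexity $\Kmax$ goes back to Becher \& Daicz \& Chaitin, 2001 \cite{BDC}; see also \cite{BFNP}. Ferbus-Zanda \& Grigorieff \cite{FGmax,FGorder} proved that $\Kmax$ and $\Kmin$ are incomparable and lie strictly between $\Kj$ and $K$. We use this result. Together with Thm.\ref{thm:A}, it determines the whole ordering of the complexities of tabulated classes.

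Shortest programs for r.e.\ sets were studied by Chaitin, 1976 \cite{Chaitin}, and Solovay, 1977 \cite{Solovay}; see \cite{SVZ} for recent work. For infinite $L$, $K_L(n)$ is the complexity of $n$ as a computable point of a profinite completion of $\mathbb Z$, in the sense used by Hoyrup \& Rojas \cite{HR}. That infinite computations are sensitive to the notation of their output is observed in \cite[Rk.1.1]{FG02}. A work on this base dependency is referred to in \cite{Ferbus}; we have not seen it.

\subsection{Road map of the paper}

\S\ref{s:setting} defines $K_\C$, and \S\ref{s:KL} compares the complexities $K_L$. \S\ref{s:finite} classifies tabulated classes and completes the proof of Thm.\ref{thm:A}. \S\ref{s:functions} proves Thm.\ref{thm:B}, and \S\ref{s:relations} proves Thms.\ref{thm:C} and \ref{thm:D}.

\section{Church iterators on a class of relations}\label{s:setting}

\subsection{Complexity of r.e.\ sets}

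Finite objects are coded by integers, and $\oplus$ denotes disjoint union. Programs $\p,\w$ are binary words. We fix optimal machines $U$ and $U'$ defining $K$ and $\Kj$.

We also fix an optimal enumeration $(W_\p)$ of the r.e.\ sets: for every uniformly r.e.\ family $(X_\p)$ there is a total recursive $h$ with $X_\p=W_{h(\p)}$ and $|h(\p)|\leq|\p|+O(1)$. Let $W_{\p,s}$ be the finite part of $W_\p$ obtained in $s$ steps, and let
$$D(X)=\min\{|\p|:W_\p=X\}.$$
Clearly $K(n)\eqct D(\{n\})$. Approximating $n$ from below amounts to enumerating $[0,n]$, and approximating it from above amounts to enumerating $[n,\infty)$. So we may take
$$\Kmax(n)=D([0,n]),\qquad\Kmin(n)=D([n,\infty)).$$

\begin{lemma}[Translation]\label{l:transl}
Let $(X_n)$ and $(Y_n)$ be sequences of r.e.\ sets. Suppose there are finitely many algorithms such that, for all but finitely many $n$, one of them turns every enumeration of $X_n$ into an enumeration of $Y_n$. Then $D(Y_n)\leqct D(X_n)$.
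\end{lemma}
\begin{proof}
Each algorithm, run on the sets $W_\p$, gives a uniformly r.e.\ family. Take the largest of the constants given by optimality, and increase it to cover the exceptional $n$.
\end{proof}

Thus a translation may use a bounded amount of advice about $n$, such as its residue modulo a fixed integer. We use the lemma without further mention.

\subsection{The complexity associated to a class}

A set $X$ of triples $(F,x,y)$, where $F$ is a finite relation, defines the operator
$$\Phi_X(S)=\{(x,y):\exists F\subseteq S\ (F,x,y)\in X\}.$$
For r.e.\ $X$, these are the usual enumeration operators \cite{Rogers}.

\begin{definition}\label{def:KC}
Let $\C=(\rho_i)_{i\in\N}$ be a separating r.e.\ class. A set $X$ {\em names} $n$ if $\Phi_X(\rho_i)=\rho_i^n$ for all $i$. For $n\in\N$, we let
\begin{align*}
K_\C(n)&=\min\{D(X):X\text{ names }n\},\\
K_{\Delta\C}(n)&=\min\{D(X\oplus Y):\exists y\ (X\text{ names }y+n\text{ and }Y\text{ names }y)\},
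\end{align*}
where $X,Y$ range over r.e.\ sets. The {\em trace} of $n$ is
$$T_n=\{(i,x,y):(x,y)\in\rho_i^n\}.$$
\end{definition}

By separation, a set names at most one integer and the traces are pairwise distinct. In the terms of \cite{FG}, $K_\C$ is the complexity of the self-enumerated system obtained by composing the system of r.e.\ sets with the naming map, and $K_{\Delta\C}$ comes from the $\Delta$ operation on that system.

\begin{proposition}\label{p:trace}
We have $D(T_n)\leqct K_\C(n)\leqct K(n)$. If $\C$ is tabulated, or consists of one relation, then $K_\C(n)\eqct D(T_n)$.
\end{proposition}
\begin{proof}
Applying a name of $n$ to all the $\rho_i$ enumerates $T_n$. From $n$ we can enumerate the name $\{(F,x,y):(x,y)\in F^n\}$.

If $\C$ is tabulated, translate $T_n$ into $X=\{(\rho_i,x,y):(i,x,y)\in T_n\}$. Since powers are monotone for inclusion, $\Phi_X(S)\subseteq S^n$ for all $S$, with equality for $S\in\C$. If $\C$ consists of one relation $\rho$, use $X=\{(\emptyset,x,y):(x,y)\in\rho^n\}$.
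\end{proof}

\begin{remark}
The operators of \cite{FG} must map partial functions to partial functions. Our results on classes of functions also hold under this requirement. Lower bounds are unaffected by it, and our upper bounds for such classes use operators with $\Phi(S)\subseteq S^n$ for all $S$, which satisfy it.
\end{remark}

\section{Complexities associated to spectra}\label{s:KL}

\subsection{Definition and a lower bound}

\begin{definition}
For a spectrum $L$, let $K_L(n)=D(V^L_n)$, where
$$V^L_n=(\N\setminus\{n\})\ \oplus\ \{(q,\ n\bmod q):q\in L\}.$$
We write $\Kne$ for $K_L$ when $L$ is empty.
\end{definition}

If $L$ is infinite, the first half of $V^L_n$ can be enumerated from the second, since $m\neq n$ if and only if $m\not\equiv n\pmod q$ for some $q\in L$.

\begin{proposition}\label{p:ne}
{\bf 1.} $\Kmax\leqct\Kne\leqct K_L\leqct K$ for every spectrum $L$.

\noindent{\bf 2.} $K(n)\leq\Kne(n)+\mu(n)+O(\log\mu(n))$.

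\noindent{\bf 3.} $\Kmax\infct\Kne$.

\noindent These statements relativize to any oracle.
\end{proposition}
\begin{proof}
1. Given an enumeration of $\N\setminus\{n\}$, output $m$ once all integers below $m$ have appeared. This enumerates $[0,n]$. The other inequalities are immediate.

2. Take a shortest program for some $m\geq n$, make it self-delimiting, and append a program enumerating $\N\setminus\{n\}$. To recover $n$, wait until all elements of $[0,m]$ but one have appeared.

3. Let $n_k$ be least such that $K(n_k)\geq k$. The interval $[0,n_k]$ is r.e.\ uniformly in $k$, so $\Kmax(n_k)\leq\log k+O(1)$. By counting, $n_k<2^k$, so $\mu(n_k)\leq K(2^k)\leq\log k+O(1)$. Point 2 now gives $\Kne(n_k)\geq k-O(\log k)$.
\end{proof}

\subsection{Changing an integer while it is described}

A program which has announced finitely many residues can still change the integer it describes. Fix a spectrum $M$ and a recursive increasing sequence of finite sets $M_s$ with union $M$. Let $m_s$ be the least common multiple of $M_s$, with $m_s=1$ if $M_s$ is empty.

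Call a sequence $(n_s)$ {\em legal} if, for each $s$, either $n_{s+1}=n_s$ or
\begin{equation}\label{eq:move}
n_{s+1}>\max(n_s,s)\quad\text{and}\quad n_{s+1}\equiv n_s\pmod{m_s}.
\end{equation}
In the second case we say that it {\em moves} at stage $s$.

\begin{lemma}\label{l:move}
Suppose an algorithm computes a legal sequence from each word $\w$. There is $c$ such that $K_M(n)\leq|\w|+c$ whenever the sequence computed from $\w$ is eventually equal to $n$.
\end{lemma}
\begin{proof}
At stage $s$, put every $m\leq s$ with $m\neq n_s$ in the first half, and every pair $(q,n_s\bmod q)$ with $q\in M_s$ in the second half. For each $s$, either $n=n_s$ or $n>s$. Also $n\equiv n_s\pmod{m_s}$, because $m_s$ divides all later moduli. So we enumerate exactly $V^M_n$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $L,M$ be spectra. There is $c$ such that, for every $N$, the following hold.

\noindent{\bf 1.} Some $n$ satisfies $K_M(n)\leq\Kmax(N)+c$, $\mu(n)>N$ and $\Kmin(n)>N$.

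\noindent{\bf 2.} If $L\setminus M$ is infinite, some $n$ satisfies $K_M(n)\leq\Kmax(N)+c$ and $K_L(n)>N$.
\end{theorem}
\begin{proof}
Given $\w$, let $N_s=\max(\{0\}\cup W_{\w,s})$. For each point we compute a legal sequence with $n_0=0$. We show that, if $W_\w=[0,N]$, it is eventually equal to an integer $n$ with the required lower bounds. Lemma \ref{l:move} then gives the upper bound.

\medskip\noindent
1. Consider the values $U(\p)$, and the first elements enumerated in the sets $W_\p$, for $|\p|\leq N_s$. Let $\beta_s$ be the largest of those obtained within $s$ steps, or $0$ if there is none. If $n_s\leq\beta_s$, move to the least integer above $\beta_s$ allowed by (\ref{eq:move}). Otherwise do not move.

If $W_\w=[0,N]$, then $\beta_s$ is eventually equal to some $\beta$, so $n_s$ is eventually equal to some $n>\beta$. Every $m$ with $K(m)\leq N$ or $\Kmin(m)\leq N$ is at most $\beta$. Hence $\mu(n)>N$ and $\Kmin(n)>N$.

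\medskip\noindent
2A. {\em Choice of a modulus.} Let $(L_j)$ be a recursive increasing sequence of finite sets with union $L$, and let $\ell_j$ be the least common multiple of $L_j$. The integers allowed by (\ref{eq:move}) at stage $s$ occupy exactly
$$I(j,s)=\ell_j/\gcd(\ell_j,m_s)$$
residue classes modulo $\ell_j$.

A prime power which divides $m_s$ belongs to $M$, since $M$ is closed under divisors. So, if $L_j\setminus M$ contains $a$ distinct powers of a prime $\pi$, they all divide $\ell_j$ and none divides $m_s$. Then $\pi^a$ divides $I(j,s)$. It follows that
\begin{equation}\label{eq:index}
I(j,s)\geq2^{|L_j\setminus M|}\quad\text{for all }j,s.
\end{equation}
Let $j(s)$ be the least $j$ such that $I(j,s)\geq2^{N_s+1}$. It exists because $L\setminus M$ is infinite, and it is computable from $\w$ and $s$.

\medskip\noindent
2B. {\em The sequence.} Say that $\p$ {\em claims} the class of $r$ modulo $\ell_j$ at stage $s$ if, for every $q\in L_j$, some pair with first coordinate $q$ has appeared in the second half of $W_{\p,s}$, and the first such pair is $(q,r\bmod q)$. For a given $j$, a program claims at most one class, and it never withdraws a claim.

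At stage $s$, consider the classes modulo $\ell_{j(s)}$ claimed by programs of length at most $N_s$. If $n_s$ lies in none of them, do not move. Otherwise, move to the least integer allowed by (\ref{eq:move}) which lies in none of them. Such an integer exists, since fewer than $2^{N_s+1}$ classes are claimed.

\medskip\noindent
2C. {\em Verification.} Suppose $W_\w=[0,N]$. By (\ref{eq:index}), the sequence $j(s)$ is bounded. For each $j$, the integer $I(j,s)$ is nonincreasing in $s$, hence eventually constant. Therefore $j(s)$ is eventually equal to some $j$. The claims modulo $\ell_j$ of the programs of length at most $N$ also stabilize. After this there is at most one move.

So $n_s$ is eventually equal to some $n$ whose class modulo $\ell_j$ is never claimed by such a program. A program enumerating $V^L_n$ does claim that class. Hence $K_L(n)>N$.
\end{proof}

\subsection{Comparison of spectra}

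For large $k$, let $B(k)=\max\{N:\Kmax(N)\leq k\}$. For every $c$ and every total $\emptyset'$-recursive $\varphi$, we have $B(k-c)>\varphi(k)$ for all large $k$. Indeed, if $(\varphi_s)$ is a recursive approximation of $\varphi$, then $\Kmax(1+\max_s\varphi_s(k))\leq\log k+O(1)$.

\begin{corollary}\label{cor:order}
Let $L,M$ be spectra.

\noindent{\bf 1.} If $L\setminus M$ is finite then $K_L\leqct K_M$. Otherwise there is $c$ such that, for all large $k$,
$$B(k-c)\ \leq\ \max\{K_L(n):K_M(n)\leq k\}\ \leq\ B(k+c),$$
and in particular $K_L\nleqct K_M$.

\noindent{\bf 2.} $\Kmax\infct K_M\infct K$, and $K_M$ is incomparable with $\Kmin$.

\noindent{\bf 3.} $\limsup\,(K-K_M)/\mu=1$.
\end{corollary}
\begin{proof}
1. If $L\setminus M$ is finite, give the residues of $n$ modulo its elements as advice. Then enumerate $L$ and read every other residue from $V^M_n$.

If $L\setminus M$ is infinite, the lower bound is point 2 of Thm.\ref{thm:gap} with $N=B(k-c)$. For the upper bound, choose $a$ with $K_L(n)\leq n+a$ for all $n$. If $K_M(n)\leq k$, then $\Kmax(n+a)\leq k+c$ by Prop.\ref{p:ne}, so $n+a\leq B(k+c)$.

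2. Point 1 of Thm.\ref{thm:gap} gives $\Kmin\nleqct K_M$, hence also $K\nleqct K_M$. We cannot have $K_M\leqct\Kmin$, because $\Kmax\nleqct\Kmin$ \cite{FGmax}. The rest is Prop.\ref{p:ne}.

3. Prop.\ref{p:ne} shows that the $\limsup$ is at most $1$. The integers given by point 1 of Thm.\ref{thm:gap} tend to infinity with $N$. They satisfy $K(n)\geq\mu(n)$ and $K_M(n)\leq\log N+O(1)\leq\log\mu(n)+O(1)$.
\end{proof}

This proves points 2 and 3 of Thm.\ref{thm:A}.

\section{Iterators of finite relations}\label{s:finite}

\subsection{Reading a residue from a power}

The powers of a finite relation $R$ are eventually periodic (cf.\ Schwarz, 1970 \cite{Schwarz}, for their structure). From the table of $R$ we can compute some $t_R\geq1$ such that $R^{t_R}$ recurs, and the least $d_R\geq1$ with $R^{t_R+d_R}=R^{t_R}$. We write $R^{[n]}$ for the common value of the $R^m$ with $m\geq t_R$ and $m\equiv n\pmod{d_R}$. Then $R^{[m]}=R^{[n]}$ if and only if $m\equiv n\pmod{d_R}$.

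\begin{lemma}\label{l:residue}
From the table of $R$ and an enumeration of $R^n$, one can compute $n\bmod d_R$, hence the table of $R^{[n]}$.
\end{lemma}
\begin{proof}
Let $d=d_R$. Suppose $R^{[a]}\subseteq R^{[a+e]}$. Composing repeatedly with $R^e$, we get
$$R^{[a]}\subseteq R^{[a+e]}\subseteq\dots\subseteq R^{[a+de]}=R^{[a]},$$
so $d$ divides $e$. Thus the finite relations $R^{[0]},\dots,R^{[d-1]}$ are pairwise incomparable for inclusion. Now enumerate $R^n\circ R^{dt_R}=R^{[n]}$ until it contains some $R^{[a]}$ with $a<d$. Then $a=n\bmod d$.
\end{proof}

\subsection{Characterization of the complexities of tabulated classes}

\begin{theorem}\label{thm:class}
Let $\C$ be a separating tabulated class, with traces $T_n$. Let $L$ be the spectrum of the prime powers which divide $d_R$ for some $R\in\C$.

\noindent{\bf 1.} If $T_a\subseteq T_{a+e}$ for some $a$ and some $e\geq1$, then $K_\C\eqct\Kmax$.

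\noindent{\bf 2.} If $T_{a+e}\subseteq T_a$ for some $a$ and some $e\geq1$, then $K_\C\eqct\Kmin$.

\noindent{\bf 3.} Suppose the traces are pairwise incomparable for inclusion.
\begin{enumerate}
\item[i.] If for every $n$ some $R\in\C$ has $R^n\not\subseteq R^{[n]}$, then $K_\C\eqct K$.
\item[ii.] Otherwise $K_\C\eqct K_L$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Prop.\ref{p:trace} we may replace $K_\C(n)$ by $D(T_n)$. We use two observations.
\begin{itemize}
\item[(a)] If $T_m\subseteq T_n$ then $T_{m+1}\subseteq T_{n+1}$.
\item[(b)] The traces are uniformly recursive. So an enumeration of $T_n$ yields an enumeration of $\{m:T_n\not\subseteq T_m\}$.
\end{itemize}
In points 1 and 2, we suppose $n\geq a+e$ and take $n\bmod e$ as advice. Call $m$ {\em admissible} if $m\geq a$ and $m\equiv n\pmod e$.

\medskip\noindent
1. By (a) and separation, $T_m$ increases strictly along the admissible integers. Given an enumeration of $[0,n]$, enumerate the union of the $T_m$ for admissible $m\leq n$. This is $T_n$. Conversely, given an enumeration of $T_n$, (b) enumerates the admissible $m<n$. The union of the corresponding intervals $[0,m+e]$ is $[0,n]$.

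\medskip\noindent
2. Now $T_m$ decreases strictly along the admissible integers. Given an enumeration of $[n,\infty)$, enumerate the union of the $T_m$ for admissible $m\geq n$. This is $T_n$. Conversely, (b) enumerates the admissible $m>n$. The union of the corresponding intervals $[m-e,\infty)$ is $[n,\infty)$.

\medskip\noindent
3. Here (b) enumerates $\N\setminus\{n\}$. Together with Lemma \ref{l:residue}, this translates $T_n$ into $V^L_n$. So $K_L\leqct K_\C$.

\medskip\noindent
3i. Given an enumeration of $T_n$, use Lemma \ref{l:residue} to search for some $R\in\C$ and some pair in $R^n\setminus R^{[n]}$. The search succeeds, and the relation found satisfies $n<t_R$. Then enumerate $\N\setminus\{n\}$ until only one integer below $t_R$ is missing. This computes $n$, so $K\leqct K_\C$. The converse inequality is in Prop.\ref{p:trace}.

\medskip\noindent
3ii. There is $b$ such that $R^b\subseteq R^{[b]}$ for all $R\in\C$. Composing with powers of $R$, we get
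\begin{equation}\label{eq:below}
R^n\subseteq R^{[n]}\quad\text{for all }R\in\C\text{ and all }n\geq b.
\end{equation}
For $n\geq b$, we translate $V^L_n$ into $T_n$. Given $R\in\C$, the second half of $V^L_n$ yields $n\bmod d_R$ by the Chinese remainder theorem, hence it yields $R^{[n]}$. We output a pair $(x,y)\in R^{[n]}$ as soon as every element of the finite set
$$E=\{m<t_R:(x,y)\notin R^m\}$$
has appeared in the first half of $V^L_n$. This happens if and only if $n\notin E$.

If $(x,y)\in R^n$, then $(x,y)\in R^{[n]}$ by (\ref{eq:below}), and $n\notin E$. So the pair is output. Conversely, suppose it is output. If $n\geq t_R$, it lies in $R^{[n]}=R^n$. If $n<t_R$, it lies in $R^n$ because $n\notin E$. So we enumerate exactly $R^n$, and $K_\C\leqct K_L$.
\end{proof}

\subsection{All cases occur}

The following classes complete the proof of Thm.\ref{thm:A}.

\begin{proposition}\label{p:examples}
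For $k\geq1$, consider these relations on $\{0,\dots,k\}$:
\begin{align*}
P_k&=\{(i,j):|i-j|\leq1\},& O_k&=\{(i,j):i<j\},\\
S_k&=\{(i,i+1):i<k\},& Q_k&=S_k\cup\{(k,j):j\leq k\}.
\end{align*}
Let $Z_q$ be the permutation $i\mapsto i+1\bmod q$ of $\{0,\dots,q-1\}$.

\noindent{\bf 1.} The classes $(P_k)$, $(O_k)$, $(S_k)$ are separating, with respective complexities $\Kmax$, $\Kmin$, $K$.

\noindent{\bf 2.} Let $L$ be a spectrum. The class of all the $Q_k$ and all the $Z_q$ with $q\in L$ is separating, with complexity $K_L$. If $L$ is infinite, the $Q_k$ can be omitted.
\end{proposition}
\begin{proof}
1. If $m<n\leq k$, then $(0,n)\in P_k^n\setminus P_k^m$ and $(0,m)\in O_k^m\setminus O_k^n$. So the first two classes are separating. As $P_k\subseteq P_k^2$ and $O_k^2\subseteq O_k$, they fall under points 1 and 2 of Thm.\ref{thm:class}. For distinct $m,n\leq k$ we have $(0,n)\in S_k^n\setminus S_k^m$, while $S_k^{[n]}$ is empty. So the third class falls under point 3i.

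2. For distinct $m,n\leq k$ we have $(0,n)\in Q_k^n\setminus Q_k^m$, so the traces are incomparable. If $L$ is infinite, a cycle $Z_q$ with $q>\max(m,n)$ serves the same purpose. For $n>k$, $Q_k^n$ is the full relation on $\{0,\dots,k\}$. Hence $d_{Q_k}=1$ and $Q_k\subseteq Q_k^{[1]}$. Also $d_{Z_q}=q$ and $Z_q=Z_q^{[1]}$. So point 3ii applies, with spectrum $L$.
\end{proof}

\begin{corollary}
{\bf 1.} Order the complexities of separating tabulated classes by $\leqct$, modulo $\eqct$, and let $\mathbb P$ be the set of primes. The interval $[\Kne,K_{\mathbb P}]$ is isomorphic to the lattice of r.e.\ sets modulo finite sets.

\noindent{\bf 2.} For $b\geq2$, let $K_{(b)}(n)$ be the least length of a program printing the infinite sequence of base $b$ digits of $n$, least significant first. Then $K_{(a)}\leqct K_{(b)}$ if and only if every prime factor of $a$ divides $b$.
\end{corollary}
\begin{proof}
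1. By Thm.\ref{thm:A}, the interval consists of the $K_L$ with $L\setminus\mathbb P$ finite. For these, $K_L\eqct K_{L\cap\mathbb P}$. Every r.e.\ set of primes is a spectrum, and point 2 of that theorem identifies the order.

2. We have $K_{(b)}\eqct K_L$, where $L$ is the set of all powers $>1$ of the prime factors of $b$.
\end{proof}

\section{Iterators of functions}\label{s:functions}

Let $\C$ be a separating r.e.\ class of partial functions. Let $L$ be the set of prime powers which divide the length of a cycle of some $f\in\C$. It is a spectrum. The {\em orbit} of $x$ is the set of the defined values $f^j(x)$, $j\geq0$. We shall use the following fact:
\begin{itemize}
\item[$(*)$] if $f^n(x)$ and $f^j(x)$ are the same nonperiodic point, then $n=j$.
\end{itemize}

\begin{proposition}\label{p:functions}
If $L$ is infinite then $K_L\leqct K_\C$. If $L$ is finite then $K_\C\eqct K$.
\end{proposition}
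\begin{proof}
We can enumerate the cycles of the functions in $\C$. If $x$ lies on a cycle of $f$ of length $\ell$, then $f^n(x)$ gives $n\bmod\ell$. So $T_n$ yields the second half of $V^L_n$, which suffices if $L$ is infinite.

Suppose $L$ is finite. Then all cycle lengths divide some $d\geq1$. If all orbits had at most $b$ points, we would have $f^b=f^{b+d}$ for all $f\in\C$, against separation. So the sizes of the orbits have no finite bound.

Given an enumeration of $T_n$, search for $f\in\C$, $x$ and $j$ such that $x,f(x),\dots,f^{j+d}(x)$ are defined and distinct, and $f^n(x)=f^j(x)$. The search succeeds, since $j=n$ works in a large orbit. For the triple found, $f^j(x)$ is not periodic, because $f^{j+d}(x)\neq f^j(x)$. By $(*)$, $j=n$. So $K\leqct K_\C$.
\end{proof}

\begin{proof}[Proof of Thm.\ref{thm:B}]
1. In both cases of Prop.\ref{p:functions} we have $\Kne\leqct K_\C$. The inequalities follow from Props.\ref{p:trace} and \ref{p:ne}. For the $\limsup$, take the cycles with lengths in an infinite spectrum, and apply Prop.\ref{p:examples} and Cor.\ref{cor:order}.

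\medskip\noindent
2. Suppose $b$ exists. Then $L$ is infinite, since otherwise $f^b=f^{b+d}$ for some $d\geq1$ and all $f\in\C$. So $K_L\leqct K_\C$.

Conversely, let $n\geq b$. From $V^L_n$ we can compute $r=(n-b)\bmod\ell$ for every cycle length $\ell$ occurring in $\C$. For each such $\ell$, and each sequence $x_0,\dots,x_{b+\ell}$ with $x_{b+\ell}=x_b$ such that $F=\{(x_i,x_{i+1}):i<b+\ell\}$ is a function, enumerate the triple $(F,x_0,x_{b+r})$. As $F^n(x_0)=x_{b+r}$, the resulting operator satisfies $\Phi(S)\subseteq S^n$ for all $S$. For $f\in\C$, every $x_0$ starts such a sequence with $F\subseteq f$. So $\Phi(f)=f^n$, and $K_\C\leqct K_L$.

Now suppose there is no such $b$. If some $f\in\C$ has an infinite orbit, fix $f$ and a point $x$ of that orbit. Then $n$ is computable from $f^n(x)$. If all orbits are finite, then periodicity of points is uniformly decidable, because the functions are total. Given an enumeration of $T_n$, search for $f,x,j$ such that $f^n(x)=f^j(x)$ and this point is not periodic. The search succeeds by hypothesis, and $j=n$ by $(*)$. In both cases $K_\C\eqct K$.
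\end{proof}

\section{Iterators of r.e.\ relations}\label{s:relations}

\subsection{Syntactical complexity and lower bounds}

Recall that equality of r.e.\ sets is $\Pi^0_2$, and that the $\Sigma^0_2$ sets are those which are r.e.\ in $\emptyset'$.

\begin{proposition}\label{p:syntax}
Let $\C=(\rho_i)$ be a separating r.e.\ class.

\noindent{\bf 1.} The relation $K_\C(n)\geq k$ is r.e.\ in $\emptyset'$.

\noindent{\bf 2.} $\Kne^{\emptyset'}\leqct K_{\Delta\C}\leqct K_\C$.
\end{proposition}
\begin{proof}
1. The statement that $W_\p$ names $n$ is $\Pi^0_2$. The inequality $K_\C(n)\geq k$ says that it fails for each of the finitely many $\p$ with $|\p|<k$.

2. Given $\p$, write $W_\p=X\oplus Y$. The set
$$\{m:\exists i\ \ \Phi_X(\rho_i)\neq\rho_i^m\circ\Phi_Y(\rho_i)\}$$
is r.e.\ in $\emptyset'$, uniformly in $\p$. If $X$ names $y+n$ and $Y$ names $y$, separation shows that this set is $\N\setminus\{n\}$. This gives the first inequality. For the second, let $Y$ be a fixed name of $0$.
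\end{proof}

\begin{proof}[Proof of Thm.\ref{thm:C}, point 1]
Prop.\ref{p:ne}, relativized to $\emptyset'$, gives
$$\Kmax^{\emptyset'}\infct\Kne^{\emptyset'}\quad\text{and}\quad
\Kj(n)\leq\Kne^{\emptyset'}(n)+\mu'(n)+O(\log\mu'(n)).$$
Since $\Kindex\eqct\Kmax^{\emptyset'}$ by \cite{FG}, Prop.\ref{p:syntax} yields all the assertions about $K_{\Delta\C}$.

Distinct integers have distinct names, so $K_\C$ is unbounded. By Prop.\ref{p:syntax}, oracle $\emptyset'$ finds from $k$ some $n_k$ with $K_\C(n_k)\geq k$. Then $\Kj(n_k)\leq\log k+O(1)$. Hence $K_\C\nleqct\Kj$.
\end{proof}

\subsection{The erasing lemma}

The next lemma lets a program use oracle $\emptyset'$ to choose an exponent for each of a sequence of finite relations. We make infinitely many copies of each relation. When a wrong guess about the oracle may have been used on a copy, we attach a vertex which makes all powers $\geq2$ agree there. The idea of making wrong guesses harmless is that of \cite[\S9]{FG}, where equivalence classes are merged; it is credited to Chaitin in \cite{FG02}. Here the corrections are made in one fixed relation, which has to serve all programs.

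\begin{lemma}[Erasing]\label{l:erase}
Let $(R_k)_{k\geq1}$ be a separating tabulated class. Let $a(\p,k)\geq1$ be a total $\emptyset'$-recursive function whose restriction to $\{(\p,k):k<|\p|\}$ is recursive. There are a separating recursive relation $\rho$ with finite connected components, and a constant $c$, such that, for all $\p$ and all $n\geq2$,
$$\bigl(\forall k\geq1\ \ R_k^{a(\p,k)}=R_k^n\bigr)\ \Rightarrow\ K_\rho(n)\leq|\p|+c.$$
If every $R_k$ is symmetric, and reflexive on its field, then $\rho$ is a graph.
\end{lemma}
\begin{proof}
A. {\em The relation.} Let $a_s(\p,k)\geq1$ be a recursive approximation converging to $a(\p,k)$. We may suppose it is exact, for all $s$, when $k<|\p|$. Say that $(k,t)$ is {\em erased at $s$} if $s$ is the least integer $>t$ such that
$$a_s(\p,k)\neq a_t(\p,k)\quad\text{for some $\p$ with }|\p|\leq k.$$
This is a recursive condition on $k,t,s$.

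For each pair $(k,t)$, the relation $\rho$ has a {\em block}, which is a copy of $R_k$ on its field. It also has a vertex $h_{k,t,s}$ with a loop, for each $s>t$. If $(k,t)$ is erased at $s$, then $h_{k,t,s}$ is joined in both directions to every vertex of the block $(k,t)$. There are no other edges. We identify the vertex set with $\N$ by a recursive bijection.

Clearly $\rho$ is recursive, its components are finite, and the last assertion of the lemma holds. For each $k$, only finitely many $\p$ have $|\p|\leq k$. So $(k,t)$ is never erased if $t$ is large enough. Thus $\rho$ contains an isolated copy of every $R_k$, and its positive powers are pairwise distinct. Since $\rho^0=\rho^n$ implies $\rho^1=\rho^{n+1}$, it is separating.

\medskip\noindent
B. {\em The program.} From $\p$, enumerate the following pairs:
\begin{itemize}
\item the loops at all the vertices $h_{k,t,s}$;
\item in each block $(k,t)$, the copy of $R_k^{a_t(\p,k)}$;
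\item if $(k,t)$ is erased at $s$, all pairs of vertices taken from the block and $h_{k,t,s}$.
\end{itemize}
Suppose $n\geq2$ and $R_k^{a(\p,k)}=R_k^n$ for all $k$. We check that this enumerates $\rho^n$.

This is clear at an isolated vertex $h_{k,t,s}$. In an erased block with its attached vertex, any two vertices are joined by a walk of length $n$ through that vertex, and we enumerate all pairs. If $(k,t)$ is never erased, then $a_t(\p,k)=a(\p,k)$. For $k\geq|\p|$ this follows from the definition of erasing, and for $k<|\p|$ from exactness. So in that block we enumerate the copy of $R_k^n$.

Hence $D(\rho^n)\leq|\p|+O(1)$, and Prop.\ref{p:trace} concludes the proof.
\end{proof}

\subsection{Optimality of the lower bound}

\begin{theorem}\label{thm:beat}
There are a separating recursive relation $\rho$ with finite connected components, and a constant $c$, such that for every $N$ some $n$ satisfies
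$$K_\rho(n)\leq\Kindex(N)+c\quad\text{and}\quad\mu'(n)>N.$$
\end{theorem}
\begin{proof}
Let $(W'_\p)$ be an optimal enumeration of the sets r.e.\ in $\emptyset'$, and let $N_k(\p)=\max(\{0\}\cup W'_{\p,k})$. Let $\beta_k(\p)$ be the largest value output by $U'$ within $k$ steps on a program of length at most $N_k(\p)$, or $0$ if there is none.

Set $a(\p,k)=2$ for $k\leq|\p|$. For $k\geq|\p|$, let $a(\p,k+1)$ be the least $m$ such that
$$m\geq a(\p,k),\qquad m>\beta_k(\p),\qquad m\equiv a(\p,k)\pmod{2^k}.$$
The function $a$ is total $\emptyset'$-recursive. Let $\rho$ be given by Lemma \ref{l:erase}, where $R_k$ is the cycle $Z_{2^k}$.

Suppose $W'_\p=[0,N]$. Then $\beta_k(\p)$ is eventually constant, and its final value $\beta$ bounds every $m$ with $\Kj(m)\leq N$. So $a(\p,k)$ is eventually equal to some $n>\beta$, with $n\geq2$ and $\mu'(n)>N$. By construction, $n\equiv a(\p,k)\pmod{2^k}$ for every $k$. The lemma gives $K_\rho(n)\leq|\p|+O(1)$. Finally, the shortest such $\p$ has length $\Kmax^{\emptyset'}(N)=\Kindex(N)+O(1)$.
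\end{proof}

\begin{proof}[Proof of Thm.\ref{thm:C}, point 2]
Take the relation of Thm.\ref{thm:beat}. The integers it provides tend to infinity with $N$, and they satisfy $\Kj(n)\geq\mu'(n)$ and $K_\rho(n)\leq\log\mu'(n)+O(1)$. So the $\limsup$ is at least $1$. By point 1, it is at most $1$.
\end{proof}

\subsection{Graphs and the jump}

\begin{proof}[Proof of Thm.\ref{thm:D}]
$i\Rightarrow ii$. We show that $\Kj\leqct K_\rho$ for every separating reflexive r.e.\ relation $\rho$. The powers of $\rho$ increase strictly. With oracle $\emptyset'$, find for each $j$ a pair $u_j\in\rho^{j+1}\setminus\rho^j$. If $W_\p=\rho^n$, then $n$ is the least $j$ with $u_j\notin W_\p$. So $\emptyset'$ computes $n$ from $\p$.

\medskip\noindent
$ii\Rightarrow iii$. Suppose $\Kj\leq K_\C+c$. By Prop.\ref{p:syntax}, the condition
$$\Kj(n)\leq k\leq K_\C(n)+c$$
is r.e.\ in $\emptyset'$. For every $n$, some $k$ satisfies it. Let $\kappa(n)$ be the first such $k$ found.

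\medskip\noindent
$iii\Rightarrow i$. Suppose $\Kj\leq\kappa+c$. With oracle $\emptyset'$, search for each $n$ for a word $\p_n$ such that $U'(\p_n)=n$ and $|\p_n|\leq\kappa(n)+c$. The map $n\mapsto\p_n$ is total, injective and $\emptyset'$-recursive. For $k\geq1$, define
$$a(\p,k)=\begin{cases}
n&\text{if $k\geq|\p|$ and $\p=\p_n$ with $1\leq n\leq k$,}\\
k&\text{otherwise.}
\end{cases}$$
Let $\rho$ be the graph given by Lemma \ref{l:erase}, where $R_k$ is the path $P_k$ of Prop.\ref{p:examples}.

If $n\geq\max(2,|\p_n|)$, then $a(\p_n,k)=\min(n,k)$ for all $k$. As $P_k^{\min(n,k)}=P_k^n$, we get $K_\rho(n)\leq|\p_n|+O(1)$. If $n<\max(2,|\p_n|)$, the same bound follows from $K_\rho(n)\leq K(n)+O(1)\leq n+O(1)$. Hence $K_\rho\leqct\kappa\leqct g$.
\end{proof}

\begin{corollary}\label{cor:chain}
There are separating recursive graphs $\rho_0,\rho_1,\dots$, with finite connected components, such that
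$$\min(\Kmax,\Kmin)\supct K_{\rho_0}\supct K_{\rho_1}\supct\dots\supct\Kj.$$
\end{corollary}
\begin{proof}
Let $g$ satisfy condition iii of Thm.\ref{thm:D}, with witness $\kappa$. As $\kappa$ is unbounded, there is a strictly increasing $\emptyset'$-recursive sequence $(n_k)$ with $\kappa(n_k)>2k$. Let $\kappa^*(n_k)=k$, and let $\kappa^*$ agree with $\kappa$ elsewhere. Then $\kappa^*$ is $\emptyset'$-recursive and $\Kj\leqct\kappa^*\infct\kappa$. The above proof gives a graph $\rho$ of the required kind with $\Kj\leqct K_\rho\leqct\kappa^*\infct g$. The first inequality is strict by Thm.\ref{thm:C}.

The function $K_\rho$ satisfies condition ii, hence condition iii, so the argument can be repeated. To start, observe that $\Kmax$ and $\Kmin$ satisfy condition ii by Prop.\ref{p:examples}. So they satisfy condition iii, and so does their minimum.
\end{proof}

None of these complexities is in the list of Thm.\ref{thm:A}. Thus that classification does not extend from tabulated classes to recursive relations with finite components.

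\section{Conclusion}

The collapse of Church's representation depends on the arguments of the iterator. Among separating classes, we have found exactly when it occurs for tabulated classes and for r.e.\ classes of total functions, and what replaces it otherwise. For r.e.\ classes of partial functions it holds within $(1+o(1))\mu$. Relations reach the cardinal level of (\ref{eq:FG}) and enter the gap below it, but they remain strictly above the index level, even after the $\Delta$ operation.

We leave two questions open. The first is to classify the complexities of r.e.\ classes of partial functions, for which Prop.\ref{p:functions} gives only a lower bound when $L$ is infinite. The second is whether some $K_{\Delta\C}$ lies strictly between $\Kindex$ and $\Kj$.

\begin{thebibliography}{99}
\bibitem{BDC} V.~Becher, S.~Daicz and G.~Chaitin. A highly random number. In {\em Combinatorics, Computability and Logic (DMTCS'01)}, 55--68. Springer, 2001.
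\bibitem{BFNP} V.~Becher, S.~Figueira, A.~Nies and S.~Picchi. Program size complexity for possibly infinite computations. {\em Notre Dame J. Formal Logic}, 46, 2005.
\bibitem{Chaitin} G.~Chaitin. Algorithmic entropy of sets. {\em Computers \& Mathematics with Applications}, 2, 1976.
\bibitem{Church} A.~Church. A set of postulates for the foundation of logic (second paper). {\em Annals of Mathematics}, 34, 1933.
\bibitem{Ferbus} M.~Ferbus-Zanda. Kolmogorov complexity in perspective. Part II: Classification, information processing and duality. arXiv:1010.2595.
\bibitem{FG02} M.~Ferbus-Zanda and S.~Grigorieff. Church, cardinal and ordinal representations of integers and Kolmogorov complexity. 2002. arXiv:0801.0349.
\bibitem{FG} M.~Ferbus-Zanda and S.~Grigorieff. Kolmogorov complexity and set theoretical representations of integers, I. arXiv:0801.0353.
\bibitem{FGmax} M.~Ferbus-Zanda and S.~Grigorieff. Kolmogorov complexities $\Kmax$, $\Kmin$ on computable partially ordered sets. arXiv:0801.0351.
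\bibitem{FGorder} M.~Ferbus-Zanda and S.~Grigorieff. Refinement of the ``up to a constant'' ordering using constructive co-immunity and alike. Application to the Min/Max hierarchy of Kolmogorov complexities. arXiv:0801.0350.
\bibitem{HR} M.~Hoyrup and C.~Rojas. On the information carried by programs about the objects they compute. arXiv:1409.6977.
\bibitem{Rogers} H.~Rogers. {\em Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{Schwarz} \v{S}.~Schwarz. On the semigroup of binary relations on a finite set. {\em Czechoslovak Math. J.}, 20, 1970.
\bibitem{SVZ} A.~Shekhovtsov, N.~Vereshchagin and G.~Zakharov. Enumerating complexity revisited. arXiv:2312.04187.
\bibitem{Solovay} R.~M.~Solovay. On random r.e.\ sets. In {\em Non-classical Logics, Model Theory and Computability}, 283--307. North-Holland, 1977.
\bibitem{ZL} A.~K.~Zvonkin and L.~A.~Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. {\em Russian Math. Surveys}, 25(6):83--124, 1970.
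\end{thebibliography}

\end{document}
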